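# The price of one-step look-ahead in expert allocation for the analytic hierarchy process

Claude

*Autonomous unpublished manuscript*

**Keywords:** Analytic hierarchy process (AHP); Knowledge gradient (KG); Ranking and selection (R&S); Posterior convergence rate

## Abstract

In the Dirichlet-multinomial model of the analytic hierarchy process, each expert votes for one of $K$ designs under one of $L$ criteria. The AHP-KG and AHP-AKG policies choose that criterion by looking one step ahead. We study how much any other policy can gain over them. Performance is measured by the almost sure exponential decay rate of the posterior probability of false selection, in the regime where the local priorities are bounded away from zero and the gap between the two best designs tends to zero. With $m=\min\{K,L\}-1$, we prove that the upper limiting rate of either policy is within a factor

$$\kappa(m)=\frac{(1+\sqrt m)^2}{4\sqrt m}$$

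of the best possible rate, and that this factor cannot be lowered when $K>L$. The lower limiting rate is within a factor $2\kappa(m)$. We also construct equally weighted hierarchies, with arbitrarily large $K$, in which pure exploration and proportional allocation have more than $\sqrt K/8$ times the rate of both policies. The results for AHP-AKG assume a fixed number of workers whose completion times carry no information about the votes.

## 1. Introduction

The analytic hierarchy process (AHP) ranks designs by a weighted sum of their local priorities (Saaty, 1980). Xiao et al. (2024) estimate these priorities from votes: each expert is assigned one criterion and names the best design under it. They propose a knowledge gradient policy (AHP-KG) and an asynchronous version (AHP-AKG) for making the assignments. They show that AHP-KG finds the best design when the budget is unlimited, and both policies beat pure exploration (EXP) and proportional-to-weights allocation (PTW) in their experiments.

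These results leave the efficiency of the policies undetermined, since EXP and PTW also find the best design eventually. In this study, we ask how much faster the best allocation can be.

Efficiency in ranking and selection (R&S) is commonly measured by exponential rates, either of the frequency of false selection (Glynn & Juneja, 2004) or of its posterior probability (Russo, 2020). We use the second measure because AHP-KG is derived from the posterior probability of correct selection. For sequential policies the two measures can behave very differently (Wu & Zhou, 2018).

The AHP-KG rule rests on the inscribed-ball approximation of Peng et al. (2018), who report asymptotic optimality for independent normal samples. There, a sample concerns one design. In the AHP, a vote can inform every comparison between designs, so the allocation problem resembles multivariate stratified sampling (Neyman, 1934; Bethel, 1989).

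Related greedy rules appear in linear bandits (Soare et al., 2014). Xu et al. (2018) give no guarantee for their greedy rule, and bound the loss of a tracking variant by a factor linear in the number of alternatives. Degenne et al. (2020) observe that a Frank–Wolfe heuristic for the minimax variance problem seems not to converge on some instances. We know of no earlier sharp efficiency bound for the AHP rule.

This study makes two contributions, both for local priorities bounded away from zero and a small gap between the two best designs. First, we show that the upper limiting rates of AHP-KG and AHP-AKG are within a factor $\kappa(\min\{K,L\}-1)$ of the optimum. The proof does not assume that the sampling proportions converge. Second, we construct instances that attain this factor when $K>L$, and others in which both policies lose a factor of order $\sqrt K$ to EXP and PTW. Thus the policies are nearly optimal in this regime for few designs, but the advantage seen in the experiments of Xiao et al. (2024) can reverse for many designs.

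Section 2 states the model and the benchmark. Section 3 gives the guarantee, and Section 4 gives the worst-case instances. Section 5 evaluates the constants, and Section 6 concludes.

## 2. Problem formulation

We use the following notation.

| Symbol | Meaning |
|---|---|
| $K,\ L$ | numbers of designs and criteria, both at least 2 |
| $w_l$ | known weight of criterion $l$, with $w_l>0$ and $\sum_l w_l=1$ |
| $p_{k,l}$ | local priority of design $k$ under criterion $l$; $\boldsymbol p_l=(p_{1,l},\dots,p_{K,l})$ |
| $g_k$ | global priority $\sum_l w_lp_{k,l}$ |
| $H$ | number of workers; $H=1$ for AHP-KG |
| $\nu_l^n$ | number of the first $n$ returned votes that concern criterion $l$ |
| $x_l^n$ | sampling proportion $\nu_l^n/n$ |

**Assumption 1.** Given the history and the criterion $l$ of the next returned vote, that vote has distribution $\boldsymbol p_l$. No evaluation is lost.

For several workers, this holds when completion times are independent of the votes.

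**Assumption 2.** The priors of $\boldsymbol p_1,\dots,\boldsymbol p_L$ are independent Dirichlet distributions with arbitrary positive parameters.

**Assumption 3.** The true local priorities are fixed and satisfy $p_{k,l}\ge\eta>0$. Design 1 is the unique best design.

Write $\Delta_k=g_1-g_k$ and $\Delta=\min_{k\ne1}\Delta_k$. Throughout, the positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $K,L,\boldsymbol w,\eta$ and $H$. We take $\Delta$ below a threshold that depends on the same quantities. "Eventually" means almost surely beyond some random stage. Terms that vanish as $n\to\infty$ are absorbed into $O(\Delta)$.

### 2.1. Model formulation

After $n$ votes, the posterior of $\boldsymbol p_l$ is Dirichlet with parameters $\alpha^n_{k,l}$. Put

$$s_l^n=\sum_k\alpha_{k,l}^n,\qquad \hat p_{k,l}^n=\alpha_{k,l}^n/s_l^n,\qquad \hat g_k^n=\sum_lw_l\hat p_{k,l}^n .$$

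After $N$ votes, a design with the largest $\hat g_k^N$ is selected. Let $PCS_N$ be the posterior probability that it is the best, and define

$$R_N=-\frac1N\log(1-PCS_N).$$

If $R_N\to R>0$, reaching posterior confidence $1-\delta$ takes asymptotically $\log(1/\delta)/R$ experts. Ratios of rates therefore compare numbers of experts.

For $k\neq1$, a vote for design $i$ under criterion $l$ contributes the centered score

$$\xi_{k,l}(i)=\mathbf 1\{i=1\}-\mathbf 1\{i=k\}-(p_{1,l}-p_{k,l})$$

to the comparison of designs 1 and $k$. Its variance is

$$\sigma_{k,l}^2=p_{1,l}+p_{k,l}-(p_{1,l}-p_{k,l})^2\in[4\eta^2,1].$$

For a positive vector $\boldsymbol x$, define

$$a_{k,l}=\frac{w_l^2\sigma_{k,l}^2}{\Delta_k^2},\qquad V_k(\boldsymbol x)=\sum_l\frac{a_{k,l}}{x_l},\qquad V(\boldsymbol x)=\max_{k\ne1}V_k(\boldsymbol x).$$

The strictly convex function $V$ has a unique minimizer $\boldsymbol y$ on the simplex. Put $V^*=V(\boldsymbol y)$. Since $c/(\Delta^2y_l)\le V^*\le C/\Delta^2$, we have $y_l\ge c$.

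### 2.2. Dynamic allocation

Stage $n$ is the moment after the $n$-th vote is returned. Let $h_l^n$ be the number of pending evaluations of criterion $l$, so that $\sum_lh_l^n\le H-1$, and put $u_l^n=s_l^n+h_l^n+1$.

Let $b$ be the estimated best design. Define $\hat\Delta_k$ and $\hat\sigma^2_{k,l}$ as above, with $\hat p^n$ in place of $p$ and $b$ in place of design 1. Put

$$\hat T_k(\boldsymbol u)=\sum_l\frac{w_l^2\hat\sigma_{k,l}^2}{u_l}.$$

With $\boldsymbol e_l$ the $l$-th unit vector, rules (21) and (24) of Xiao et al. (2024) assign the next expert to

$$l^n\in\operatorname*{argmax}_l\ \min_{k\ne b}\frac{\hat\Delta_k^2}{\hat T_k(\boldsymbol u^n+\boldsymbol e_l)}.\tag{1}$$

AHP-KG is the case $H=1$, and AHP-AKG allows any $H$. Our results hold for arbitrary initial assignments and arbitrary tie-breaking. Counting issued evaluations instead of returned ones changes $N$ by at most $H$.

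### 2.3. The best attainable rate

Let $A$ be the set of positive local priorities $\boldsymbol q$ with $g_k(\boldsymbol q)>g_1(\boldsymbol q)$ for some $k$. With $\mathrm{KL}$ denoting Kullback–Leibler divergence, put

$$I_{\boldsymbol x}(\boldsymbol q)=\sum_lx_l\,\mathrm{KL}(\boldsymbol p_l\|\boldsymbol q_l),\qquad \Gamma(\boldsymbol x)=\inf_{\boldsymbol q\in A}I_{\boldsymbol x}(\boldsymbol q),\qquad \Gamma^*=\sup_{\boldsymbol x\ge0,\ \sum_l x_l=1}\Gamma(\boldsymbol x).$$

The function $\Gamma$ is nondecreasing and homogeneous of degree one. It is therefore continuous at positive vectors, and positive vectors suffice in the supremum.

The next two propositions are standard in nature, and the first adapts the argument of Russo (2020).

**Proposition 1.** *Every policy satisfies $\limsup_NR_N\le\Gamma^*$ almost surely. If $\liminf_Nx_l^N>0$ for all $l$, then $R_N-\Gamma(\boldsymbol x^N)\to0$ almost surely.*

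**Proof.** Let $\boldsymbol f_l^N$ be the empirical distribution of the votes on criterion $l$, taken as $\boldsymbol p_l$ if there are none. The posterior density relative to the prior is proportional to $e^{-N\hat I_N}$, where

$$\hat I_N(\boldsymbol q)=\sum_lx_l^N\,\mathrm{KL}(\boldsymbol f_l^N\|\boldsymbol q_l)\ge0.$$

For each $l$, either $x_l^N\to0$ or $\boldsymbol f_l^N\to\boldsymbol p_l$. Hence $\hat I_N-I_{\boldsymbol x^N}\to0$ uniformly on compact sets of positive $\boldsymbol q$. The prior charges every neighborhood of $\boldsymbol p$, so the normalizing constant is $e^{o(N)}$.

Take a subsequence on which $\boldsymbol x^N\to\boldsymbol x$. Along it, every neighborhood of a point $\boldsymbol q$ has posterior mass at least $\exp(-NI_{\boldsymbol x}(\boldsymbol q)-o(N))$. The event of false selection contains $A$ if design 1 is selected, and contains a neighborhood of $\boldsymbol p$ otherwise. Thus $\limsup R_N\le\Gamma(\boldsymbol x)\le\Gamma^*$ along the subsequence.

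If all proportions stay positive, design 1 is eventually selected and $f_{k,l}^N\ge(1-o(1))p_{k,l}$. Since $-\log q_{k,l}\ge0$, we obtain $\hat I_N\ge(1-o(1))I_{\boldsymbol x^N}-o(1)$ uniformly in $\boldsymbol q$. Ties have posterior probability zero, so integrating over $A$ gives $R_N\ge\Gamma(\boldsymbol x^N)-o(1)$. ∎

**Proposition 2.** *Uniformly over positive $\boldsymbol x$ in the simplex,*

$$\Gamma(\boldsymbol x)=\frac{1+O(\Delta)}{2V(\boldsymbol x)}.$$

*Consequently, $\Gamma^*=(1+O(\Delta))/(2V^*)$.*

**Proof.** Put

$$v=\frac1{V(\boldsymbol x)},\qquad T_k=\sum_l\frac{w_l^2\sigma_{k,l}^2}{x_l},\qquad \delta_k=\sqrt{vT_k},\qquad \theta_{k,l}=\frac{\delta_kw_l}{x_lT_k}.$$

Then $\delta_k\le\Delta_k$. All $T_k$ agree up to constant factors, so $\delta_k=O(\Delta)$ and $\theta_{k,l}\le\delta_k/(w_l\sigma_{k,l}^2)=O(\Delta)$. Also,

$$\sum_lx_l\theta_{k,l}^2\sigma_{k,l}^2=v,\qquad \sum_lw_l\theta_{k,l}\sigma_{k,l}^2=\delta_k.$$

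Suppose $g_k(\boldsymbol q)>g_1(\boldsymbol q)$. Omitting the subscripts $k,l$, Jensen's inequality gives

$$\mathrm{KL}(\boldsymbol p_l\|\boldsymbol q_l)\ge E_{\boldsymbol p_l}\log(1+\theta\xi)-\log E_{\boldsymbol q_l}(1+\theta\xi)\ge-\tfrac12(1+O(\Delta))\theta^2\sigma^2-\theta E_{\boldsymbol q_l}\xi.$$

Moreover, $\sum_lx_l\theta_{k,l}E_{\boldsymbol q_l}\xi_{k,l}\le-\delta_k\Delta_k/T_k\le-v$. Hence $I_{\boldsymbol x}(\boldsymbol q)\ge(1-O(\Delta))v/2$.

For the reverse inequality, choose $k$ with $\delta_k=\Delta_k$ and set

$$q_{i,l}=p_{i,l}\big(1-(1+\Delta)\theta_{k,l}\xi_{k,l}(i)\big).$$

Then $g_1(\boldsymbol q)-g_k(\boldsymbol q)=-\Delta\Delta_k<0$, and expanding the logarithm gives $I_{\boldsymbol x}(\boldsymbol q)=(1+O(\Delta))v/2$. ∎

The benchmark can be approached without knowing $\boldsymbol p$, by the familiar plug-in method (cf. Garivier & Kaufmann, 2016). At stage $n$, draw a criterion uniformly with probability $(n+1)^{-1/2}$, or if the estimated lead is tied. Otherwise, draw it from the minimizer of the estimated $V$. Then $\hat p^n\to p$ and $\boldsymbol x^n\to\boldsymbol y$, so $R_N\to(1+O(\Delta))\Gamma^*$.

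## 3. The efficiency of the KG and AKG policies

### 3.1. Derivation

Rule (1) credits a criterion for helping several comparisons only when those comparisons are almost tied for worst. The next lemma rests on the fact that sampling noise makes such ties rare. At nearly all stages, the rule serves the single worst comparison with the criterion that helps it most.

**Lemma 1.** *Under rule (1), the following holds eventually in $N$. Every criterion $l$ has $\nu_l^N\ge cN$. Moreover, each $l$ has a stage $\tau=\tau(l)\in[cN,N)$ and a design $k=k(l)\ne1$ such that*

$$\nu_l^\tau\ge(1-O(\Delta))\,\nu_l^N,\tag{2}$$

$$V_k(\boldsymbol\nu^\tau)\ge(1-O(\Delta))\,V(\boldsymbol\nu^\tau),\tag{3}$$

$$\frac{a_{k,l}}{(\nu_l^\tau)^2}\ge(1-O(\Delta))\frac{a_{k,d}}{(\nu_d^\tau)^2}\quad\text{for every criterion }d.\tag{4}$$

*In addition, $\max_l\tau(l)\ge(1-O(\Delta))N$.*

**Proof.** See Appendix A.

Informally, the rule gives each criterion what its most demanding comparison asks for. The optimal allocation instead adds up the demands, because its first-order conditions read $y_l^2=\sum_k\lambda_ka_{k,l}$ with multipliers $\lambda_k\ge0$.

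### 3.2. Efficiency guarantee

**Theorem 1.** *Let Assumptions 1–3 hold and put $m=\min\{K,L\}-1$. There are $C,\Delta_0>0$, depending only on $K,L,\boldsymbol w,\eta$ and $H$, such that for $\Delta\le\Delta_0$ the AHP-KG and AHP-AKG policies satisfy, almost surely,*

$$\limsup_{N\to\infty}R_N\ge(1-C\Delta)\frac{\Gamma^*}{\kappa(m)},\tag{5}$$

$$\liminf_{N\to\infty}R_N\ge(1-C\Delta)\frac{2\,\Gamma^*}{1+\sqrt{\min\{K-1,L\}}}.\tag{6}$$

**Proof.** See Appendix B.

Whenever $R_N$ converges, (5) bounds its limit. The loss factor in (6) is at most $(1+\sqrt{m+1})/2$, which is less than $2\kappa(m)$. The number $\kappa(m)$ is the constant in the inequality of Kantorovich (1948) for condition number $\sqrt m$.

## 4. Worst-case instances

### 4.1. Construction

Fix positive integers $M,r,K_0$ and a number $\omega>0$ with $K_0>2M\omega$. Put $\gamma=1/(1+M+2M\omega)$.

The designs are design 1, $M$ *challengers* and $K_0$ *fillers*. There are two types of criteria.

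- There are $r$ *shared* criteria, each of weight $\gamma(1+M\omega)/r$. Each gives design 1 probability $1/(1+M\omega)$ and spreads the rest evenly over the fillers.
- Each challenger has one *private* criterion of weight $\gamma(1+\omega)$. It gives that challenger probability $1/(1+\omega)$ and spreads the rest evenly over the fillers.

The weights sum to one. Design 1 and the challengers have global priority $\gamma$, and each filler has global priority $2M\omega\gamma/K_0<\gamma$.

We make two small changes. First, replace every $p_{k,l}$ by $(1-\zeta)p_{k,l}+\zeta/K$, where $0<\zeta<1$. Second, in each shared criterion, move probability $\Delta/(\gamma(1+M\omega))$ evenly from the fillers to design 1.

For small $\Delta$, Assumption 3 then holds with $\eta=\zeta/K$. Every challenger has gap $\Delta$, and the gaps of the fillers stay bounded away from zero.

### 4.2. Sharpness and comparison with the baselines

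**Theorem 2.** *Let $K\ge3$, $L\ge2$ and $\varepsilon>0$, and fix $H$. There are weights and an $\eta>0$ such that, for every sufficiently small $\Delta>0$, some instance satisfying Assumption 3 with gap $\Delta$ has*

$$\limsup_{N\to\infty}R_N\le(1+\varepsilon)\frac{\Gamma^*}{\kappa(\min\{K-2,L-1\})}$$

*almost surely under AHP-KG and AHP-AKG. In particular, the constant in (5) is the best possible when $K>L$.*

**Proof.** See Appendix C.

**Theorem 3.** *Let $M\ge3$ be odd, $K=3M+2$ and $L=(3M+1)/2$, and give all criteria equal weight. Then*

$$\beta_M=\frac{8M(M+1)}{(3M+1)^2}\,\kappa(M)>\max\Big\{1,\frac{\sqrt K}{8}\Big\}.$$

*Fix $H$ and $\varepsilon>0$. There is an $\eta>0$ such that, for every sufficiently small $\Delta>0$, some instance satisfying Assumption 3 with gap $\Delta$ has*

$$\lim_NR_N^{\rm EXP}=\lim_NR_N^{\rm PTW}\ge(\beta_M-\varepsilon)\limsup_NR_N$$

*almost surely, where $R_N$ on the right refers to AHP-KG or AHP-AKG.*

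**Proof.** See Appendix C.

By (6) and Proposition 1, the order $\sqrt K$ in Theorem 3 is the largest possible in this regime.

## 5. Numerical values

Table 1 evaluates the formulas above; no simulation is involved. The first two sizes occur in the experiments of Xiao et al. (2024). Since $\Delta_0$ is not explicit, the table makes no claim about their particular instances.

**Table 1.** Loss factors relative to $\Gamma^*$ as $\Delta\to0$.

| $K$ | $L$ | Approached in Theorem 2 | Upper bound from (5) | Upper bound from (6) |
|---|---|---|---|---|
| 3 | 10 | 1.000 | 1.030 | 1.207 |
| 5 | 10 | 1.077 | 1.125 | 1.500 |
| 11 | 10 | 1.333 | 1.333 | 2.081 |
| 27 | 26 | 1.800 | 1.800 | 3.050 |
| 102 | 101 | 3.025 | 3.025 | 5.525 |

In Theorem 3, the baselines are faster by factors approaching $1.03$, $1.22$ and $1.62$ for $(K,L)=(11,5)$, $(29,14)$ and $(77,38)$, respectively.

## 6. Conclusion and future work

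We have bounded the gain available over AHP-KG and AHP-AKG when the two best designs are close and the local priorities are bounded away from zero. For the upper limiting posterior rate, the worst-case factor is exactly $\kappa(L-1)$ when $K>L$. For $3\le K\le L$, it lies between $\kappa(K-2)$ and $\kappa(K-1)$. The loss comes from undersampling criteria that inform many comparisons at once.

Three questions remain open. One is the exact factor for $K\le L$. Another is whether oscillating proportions can make the lower limiting rate worse than the bound in (5). The third concerns gaps that are not small relative to the local priorities, where our argument no longer shows that near-ties are rare.

## Appendix A: Proof of Lemma 1

**Proof.** *Step 1: every criterion is sampled infinitely often.* Consider a stage with a unique estimated best design. Put

$$\hat V_k=\frac{\hat T_k(\boldsymbol u)}{\hat\Delta_k^2},\qquad \rho_{k,l}=\frac{w_l^2\hat\sigma_{k,l}^2}{u_l(u_l+1)\hat T_k(\boldsymbol u)}\le\frac1{u_l+1}.$$

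Rule (1) minimizes $\max_k\hat V_k(1-\rho_{k,l})$ over $l$. Let $k^*$ maximize $\hat V_k$. The chosen criterion $l$ satisfies, for every criterion $d$,

$$\hat V_{k^*}(1-\rho_{k^*,l})\le\max_k\hat V_k(1-\rho_{k,d})\le\hat V_{k^*}\big(1-\min_k\rho_{k,d}\big).$$

Hence

$$\rho_{k^*,l}\ge\min_k\rho_{k,d}.\tag{A.1}$$

A vote for a design with the largest estimate makes that design the unique leader. Such a vote has conditional probability at least $\eta$. By the conditional Borel–Cantelli lemma, infinitely many stages have a unique leader.

Suppose some criterion $d$ is sampled only finitely often. Since $\hat T_k\le1$, the right side of (A.1) is bounded away from zero along this sample path. The chosen criterion therefore has bounded $u_l$ at infinitely many stages. This is impossible, because each assignment increases $u_l$ by one.

Thus $\hat p^n\to p$, and design 1 is eventually the unique leader. From now on, all estimates take design 1 as the reference.

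*Step 2: the proportions stay positive.* Eventually $\hat\sigma_{k,l}^2\asymp1$, so $\rho_{k,l}\asymp u_l^{-2}/\sum_du_d^{-1}$ for every $k$. By (A.1), a criterion $l$ is then chosen only if $u_l\le Cu_d$ for all $d$.

The quantities $u_l^n$ are nondecreasing in $n$, and $u_l^n-\nu_l^n$ is bounded. Hence $\nu_l^n\ge cn$ eventually. It follows that $\hat T_k\asymp1/n$ and $\rho_{k,l}\le C/n$.

*Step 3: near-ties are rare.* Call a stage *regular* if the chosen criterion maximizes $\rho_{k,l}$ over $l$ for some $k$ that maximizes $\hat V_k$. If all other values $\hat V_j$ are at most $1-C/n$ times the largest one, the stage is regular, because the largest one remains largest after any single assignment.

At a late irregular stage, therefore, two distinct designs $j,k\ne1$ have $\hat V_j,\hat V_k\ge(1-C/n)\max_i\hat V_i$. Both satisfy $\Delta_j,\Delta_k=O(\Delta)$.

Fix a pair with $\Delta_j,\Delta_k=O(\Delta)$, and define

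$$\phi_k^n=\big(n\hat T_k(\boldsymbol s^n)\big)^{-1/2},\qquad Z_k^n=n\,\phi_k^n\hat\Delta_k^n,\qquad W^n=Z_j^n-Z_k^n,$$

with the same definitions for $j$. Eventually,

$$\phi_k^n\asymp1,\qquad \phi_k^{n+1}-\phi_k^n=O(1/n),\qquad Z_k^n=O(\Delta n).$$

Since $u_l^n-s_l^n\le H$, we also have $Z_k^n=(1+O(1/n))\sqrt{n/\hat V_k}$. An irregular stage caused by this pair therefore has $|W^n|\le C\Delta$.

If the next returned vote is for design $i$ under criterion $l$, then

$$\hat\Delta_k^{n+1}-\hat\Delta_k^n=\frac{w_l}{s_l^n+1}\big(\mathbf 1\{i=1\}-\mathbf 1\{i=k\}-\hat p_{1,l}^n+\hat p_{k,l}^n\big).$$

Put $b_k^n=n\phi_k^nw_l/(s_l^n+1)$, and define $b_j^n$ likewise. Eventually $b_j^n,b_k^n\asymp1$, and

$$W^{n+1}=W^n+X^{n+1}+O(\Delta),\qquad X^{n+1}=b_j^n\xi_{j,l}(i)-b_k^n\xi_{k,l}(i).\tag{A.2}$$

Condition on the history and on $l$. Then $X^{n+1}$ has mean zero, and its values at $i=k$ and $i=j$ differ by $b_j^n+b_k^n$. Each of these outcomes has probability at least $\eta$, so the conditional mean of $|X^{n+1}|$ is at least $\eta(b_j^n+b_k^n)$.

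We now use a discrete version of Tanaka's formula. Set

$$Y^{n+1}=|W^n+X^{n+1}|-|W^n|$$

on the predictable event $c\le b_j^n,b_k^n\le C$, which holds eventually, and set $Y^{n+1}=0$ otherwise. These variables are bounded, and their conditional means are nonnegative by Jensen's inequality.

On that event, the conditional mean is also at least $\eta(b_j^n+b_k^n)-2|W^n|$. For small $\Delta$, this is at least a positive constant whenever $|W^n|\le C\Delta$. The strong law for bounded martingale differences and (A.2) now give

$$c\,\#\{n<N:|W^n|\le C\Delta\}\le\sum_{n<N}Y^{n+1}+o(N)\le|W^N|+O(\Delta N)=O(\Delta N).$$

Summing over pairs, eventually at most $O(\Delta N)$ of the stages before $N$ are irregular.

*Step 4: conclusion.* Let $\tau(l)$ be the last regular stage before $N$ at which $l$ is chosen, and let $k(l)$ be the design that makes it regular. This stage exists because $\nu_l^N\ge cN$ and $\Delta$ is small.

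At most $H+O(\Delta N)$ votes on $l$ are returned between stages $\tau(l)$ and $N$. This proves (2) and $\tau(l)\ge cN$. Regularity, together with $\hat p^n\to p$ and $u_d^n/\nu_d^n\to1$, gives (3) and (4). Finally, $\max_l\tau(l)$ is the last regular stage before $N$, so it is at least $(1-O(\Delta))N$. ∎

## Appendix B: Proof of Theorem 1

**Proof.** Define

$$F_l^n=\frac{x_l^nV(\boldsymbol x^n)}{y_lV^*}=\frac{\nu_l^nV(\boldsymbol\nu^n)}{y_lV^*},\qquad \bar F^n=\sum_ly_lF_l^n=\frac{V(\boldsymbol x^n)}{V^*}.$$

Eventually $F_l^n\asymp1$. By Propositions 1 and 2,

$$R_N=(1+O(\Delta))\,\Gamma^*/\bar F^N\quad\text{eventually}.\tag{B.1}$$

It therefore suffices to bound $\bar F^N$. Put

$$D^+(n)=\sum_ly_lF_l^n(F_l^n-1)^+,\qquad D^-(n)=\sum_ly_lF_l^n(1-F_l^n)^+\le\tfrac14.$$

For every $k\ne1$ and every late stage, $V_k(\boldsymbol y)\le V^*$ implies

$$\sum_l\frac{a_{k,l}}{x_l^n}(F_l^n-1)=\frac{V_k(\boldsymbol y)V(\boldsymbol x^n)}{V^*}-V_k(\boldsymbol x^n)\le V(\boldsymbol x^n)-V_k(\boldsymbol x^n).\tag{B.2}$$

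Taking a $k$ that attains $V(\boldsymbol x^n)$ shows that some criterion has $F_l^n\le1$.

*Step 1: one inequality for each comparison.* Fix a large $N$. Partition the criteria into the classes $B_k=\{l:k(l)=k\}$ given by Lemma 1. For a nonempty class, let $\tau_k=\max_{l\in B_k}\tau(l)$.

Inequality (3) holds at $\tau_k$. Counts are nondecreasing, so (2) also holds at $\tau_k$ for every $l\in B_k$. Between $\tau(l)$ and $\tau_k$, the count of $l$ grows by a factor of at most $1+O(\Delta)$, while no other count decreases. Thus (4) holds at $\tau_k$ for every $l\in B_k$.

Work at stage $\tau_k$, and put

$$\mu=\max_d\frac{a_{k,d}}{x_d^2},\qquad t_l=\frac{a_{k,l}}{\mu x_l^2}.$$

Then $0<t_l\le1$ for all $l$, and $t_l\ge1-O(\Delta)$ on $B_k$. Also $V_k(\boldsymbol x)=\mu\sum_lt_lx_l\le\mu$.

Multiply (B.2) by $\bar F/\mu$, and use (3) and $x_l\bar F=y_lF_l$. This gives

$$\sum_lt_l\,y_lF_l(F_l-1)\le O(\Delta).$$

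Separating positive and negative terms yields

$$\sum_{l\in B_k}y_lF_l^{\tau_k}(F_l^{\tau_k}-1)^+\le D^-(\tau_k)+O(\Delta).$$

Since $V(\boldsymbol\nu^n)$ is nonincreasing in $n$, (2) gives $F_l^N\le(1+O(\Delta))F_l^{\tau_k}$ on $B_k$. The function $F\mapsto F(F-1)^+$ is nondecreasing and locally Lipschitz. Therefore

$$\sum_{l\in B_k}y_lF_l^N(F_l^N-1)^+\le D^-(\tau_k)+O(\Delta).\tag{B.3}$$

*Step 2: proof of (5).* At most $K-1$ classes have a positive left side in (B.3). At most $L-1$ do, because some $F_l^N$ is at most 1. So at most $m$ classes contribute.

Choose a subsequence of stages $N$ along which $D^-(N)\to\limsup_nD^-(n)$. Since $\tau_k\ge cN\to\infty$, we have $D^-(\tau_k)\le D^-(N)+o(1)$ along it. Summing (B.3) gives

$$D^+(N)\le mD^-(N)+O(\Delta).\tag{B.4}$$

For every $\lambda>0$ and every real $F$, completing the square gives

$$F\le\frac{(1+\lambda)^2}{4\lambda}+\lambda F(F-1).$$

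The first term equals $\kappa(m)$ both for $\lambda=1/\sqrt m$ and for $\lambda=\sqrt m$. Use the former value when $F_l^N\ge1$ and the latter when $F_l^N<1$. Averaging with weights $y_l$ and applying (B.4), we obtain

$$\bar F^N\le\kappa(m)+\frac{D^+(N)-mD^-(N)}{\sqrt m}\le\kappa(m)+O(\Delta)$$

along the subsequence. With (B.1), this proves (5).

*Step 3: proof of (6).* Let $N$ be any late stage. There are at most $\bar m=\min\{K-1,L\}$ nonempty classes. One of them has $\tau_k\ge(1-O(\Delta))N$, and hence $D^-(\tau_k)=D^-(N)+O(\Delta)$. For the others, use $D^-\le1/4$.

Summing (B.3) and applying Jensen's inequality gives

$$\bar F^N(\bar F^N-1)\le D^+(N)-D^-(N)\le\frac{\bar m-1}4+O(\Delta).$$

Thus $\bar F^N\le(1+\sqrt{\bar m})/2+O(\Delta)$, and (B.1) proves (6). ∎

## Appendix C: Proofs of Theorems 2 and 3

**Proof.** Consider the construction in Section 4.1. Limits of parameters are taken by letting $\Delta\to0$ first and $\zeta\to0$ afterwards.

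For a challenger $k$, the quantity $\Delta^2a_{k,l}$ takes three values: $A_0$ on a shared criterion, $A_1$ on its own private criterion, and $A_2$ on any other private criterion. Direct calculation gives

$$A_0\to\frac{\gamma^2M\omega}{r^2},\qquad A_1\to\gamma^2\omega,\qquad A_2\to0.\tag{C.1}$$

Fix $\zeta$ so small that $A_2\le A_1/16$ for all small $\Delta$.

On proportions bounded away from zero, a filler $k$ has $V_k=O(1)$, whereas $V\ge c/\Delta^2$. By (3), every design $k(l)$ in Lemma 1 is therefore a challenger.

*Step 1: the private criteria are sampled almost equally.* Write $(i)$ for the private criterion of challenger $i$. At a late stage $N$, let $(j)$ have the largest private count, denoted by $\bar\nu$. Apply Lemma 1 to the criterion $(j)$, obtaining $\tau$ and $k$.

If $k\ne j$, then (2) and (4), with $d=(k)$, give

$$\bar\nu\le(1+O(\Delta))\sqrt{A_2/A_1}\;\bar\nu,$$

which is impossible. Thus $k=j$. For every challenger $i$, (3) now gives

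$$(A_1-A_2)\Big(\frac1{\nu_{(i)}^\tau}-\frac1{\nu_{(j)}^\tau}\Big)=\Delta^2\big(V_i(\boldsymbol\nu^\tau)-V_j(\boldsymbol\nu^\tau)\big)\le O(\Delta/N).$$

Together with (2), this shows that every private count at stage $N$ is at least $(1-O(\Delta))\bar\nu$.

*Step 2: the shared criteria are undersampled.* For a shared criterion $l$, apply (2) and (4) with $d$ equal to the private criterion of $k(l)$. This gives

$$\nu_l^N\le(1+O(\Delta))\sqrt{A_0/A_1}\;\bar\nu.$$

Write the total shared count as $t\bar\nu$. Then $t\le(1+O(\Delta))\,r\sqrt{A_0/A_1}$, and this bound tends to $\sqrt M$.

By Step 1, $N\ge(1-O(\Delta))(t+M)\bar\nu$. The Cauchy–Schwarz inequality, applied to the shared counts, then gives

$$\Delta^2V(\boldsymbol x^N)\ge(1-O(\Delta))(t+M)\Big(\frac{r^2A_0}{t}+A_1\Big).$$

By (C.1), the right side approaches $\gamma^2\omega(t+M)^2/t$, in ratio and uniformly in $t>0$. This function decreases on $(0,M]$, and its value at $t=\sqrt M$ is $4\gamma^2M\omega\,\kappa(M)$.

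Hence, for any $\varepsilon'>0$, small $\zeta$ and then small $\Delta$ ensure that eventually

$$\Delta^2V(\boldsymbol x^N)\ge(1-\varepsilon')\,4\gamma^2M\omega\,\kappa(M).\tag{C.2}$$

*Step 3: proof of Theorem 2.* Take

$$M=\min\{K-2,L-1\},\qquad r=L-M,\qquad K_0=K-M-1,\qquad \omega=\frac1{4M}.$$

Consider the allocation that spreads half the budget evenly over the shared criteria and half evenly over the private criteria. By (C.1), it has $\Delta^2V\to4\gamma^2M\omega$. Comparing this with (C.2) and applying Propositions 1 and 2 proves the theorem.

*Step 4: proof of Theorem 3.* Take $\omega=1$, $r=(M+1)/2$ and $K_0=2M+1$. Then $\gamma=1/(3M+1)$, and every criterion has weight $2\gamma=1/L$.

The proportions of both EXP and PTW converge to $\boldsymbol w$. By (C.1),

$$\Delta^2V(\boldsymbol w)\to L\gamma^2\Big(\frac Mr+1\Big)=\frac1{2(M+1)}.$$

The ratio of $4\gamma^2M\kappa(M)$ to this limit is $\beta_M$. The comparison of rates follows from (C.2) and Propositions 1 and 2.

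Finally, $9M(M+1)>(3M+1)^2$ gives

$$\beta_M>\tfrac89\kappa(M)>\tfrac29(\sqrt M+2)>\tfrac18\sqrt{3M+2}.$$

Also $\beta_3>1.03$, and $\frac89\kappa(M)>1$ for $M\ge5$. ∎

Exact ties among the challengers are not needed. Changing the local priorities by at most $\Delta^2$ multiplies each $a_{k,l}$ by $1+O(\Delta)$, which all the steps above allow. The conclusions therefore hold on open sets of instances, including instances whose global priorities are all distinct.
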